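# Safe Nonparametric Leveling Bandits: A Fractional Dimension and the Price of Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a leveling bandit, a learner sees a context and chooses a dose that should bring a noisy outcome to a target level without leaving a safe range. We determine the minimax regret of this problem when the response is only assumed to be $\beta$-Hölder and monotone in the dose, and the $d$-dimensional contexts are arbitrary. For a target strictly inside a fixed safe range, it is $T^{(\beta+D)/(2\beta+D)}$ up to logarithmic factors, where
$$D=d+\max\{0,\,1-1/\beta\}.$$
The exponent does not depend on the number of drugs, and for $\beta>1$ the whole action space counts as a fraction of one dimension. For a single drug we also determine the minimax regret for every safe range. As the target approaches a safety threshold, the effective dimension rises from $D$ to $d+1$. The upper bounds are attained by a deterministic algorithm, LETIV: Leveling via Titration and Voting.

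## 1 Introduction

A contextual bandit learner observes a context, takes an action, and sees a noisy outcome of that action alone. When the mean outcome is only known to be smooth, regret bounds typically have the form
$$r_T(D):=T^{\frac{\beta+D}{2\beta+D}},$$
where $\beta$ is the smoothness and $D$ is an effective dimension. Maximizing a Lipschitz reward with $d$-dimensional contexts and $m$-dimensional actions has $D=d+m$ (Slivkins, 2014). Convexity in the action reduces this to $D=d$ when $\beta\le1$ (Akhavan et al., 2024).

Medical applications also require every action to be safe. Safe exploration has been studied for linear models (Amani et al., 2019) and Gaussian processes (Sui et al., 2015). Wang et al. (2022) use monotonicity in the dose for safe best-arm identification. Losalka and Scarlett (2023) use it to approach a threshold from below, with regret of order $\Gamma_T\sqrt T$, where $\Gamma_T$ is the information gain of a kernel.

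Demirel, Ozdemir and Tekin (2021) introduced *safe leveling*, where the outcome must stay near a target and within a two-sided range. They give an $\tilde O(\sqrt T)$ bound for linear responses, although their motivating application, insulin dosing, is nonlinear. The closest work to ours is ESCADA (Demirel, Celik and Tekin, 2022), which treats a scalar dose and a response in a reproducing kernel Hilbert space. It obtains regret $\tilde O(\Gamma_T\sqrt T)$ either without the safety constraint or for a single context, and does not cover safe leveling with changing contexts. Neither paper gives a lower bound.

Leveling is also related to stochastic root finding (Robbins and Monro, 1951) and noisy contextual search (Liu et al., 2021). Work on actively learning a boundary (Castro and Nowak, 2008) assumes that the boundary is smooth. We assume that the *response* is smooth, which gives no uniform control on the smoothness of the correct dose as a function of the context. This difference produces a new exponent,
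$$D_*:=d+\max\{0,\,1-1/\beta\}.$$

> **Key Contributions**
>
> - We give a safe algorithm with regret $\tilde O(r_T(D_*))$ for arbitrary contexts and any number of drugs (§3, §4). It rests on a geometric result: the sign of a smooth monotone response can be described to accuracy $\varepsilon$ by $O(\varepsilon^{-D_*/\beta})$ polynomial pieces.
> - We prove a matching lower bound, which holds even for independent uniform contexts and unsafe algorithms (§5.1).
> - For one drug, we determine the price of safety for every position of the two thresholds (§5.2).

As an example, take two context variables and one drug, as in the insulin problem, and the Matérn-5/2 kernel. With the information gain bound of Vakili et al. (2021), the kernel guarantees above are $\tilde O(T^{7/8})$, and even $\sqrt{T\Gamma_T}$ would be $\tilde O(T^{11/16})$. Functions in this space are $5/2$-Hölder, so for monotone responses our bound is $\tilde O(T^{51/76})$, which is smaller than both.

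## 2 Problem Formulation

**Notation.** Contexts lie in $[0,1]^d$ and actions in $[0,1]^m$, with $d,m\ge1$. We write $\mathbf 1$ for the all-ones action and $[T]=\{1,\dots,T\}$, with $T\ge2$. Fix $\beta>0$ and let $k=\lceil\beta\rceil-1$. We write $\|F\|_\beta\le L$ if all partial derivatives of $F$ of order at most $k$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-Hölder with constant $L$ in the sup-norm distance. The positive constants $c,C$ depend only on $\beta,d,m,L$ and may change from line to line. The notation $\tilde O$ hides such constants and powers of $\log(T/\delta)$.

**Observations.** In round $t$ the learner receives a context $z_t$ and a seed action $s_t$. Both may depend on the past. It plays $a_t$ and observes
$$o_t=f(z_t,a_t)+\xi_t ,$$
where $f$ is fixed and unknown. Let $\mathcal F_{t-1}$ contain everything up to and including the choice of $a_t$.

**Safety and Regret.** A target $K$ and thresholds $C_1\le K\le C_2$ are known. The task is to
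$$\text{minimize}\quad R_T=\sum_{t=1}^T|f(z_t,a_t)-K|\qquad\text{subject to}\quad C_1\le f(z_t,a_t)\le C_2\ \ \text{for all }t\in[T].$$
Each seed is safe for its context, but it may lie exactly on a threshold. We put $g=f-K$, $y_t=o_t-K$, and
$$\Delta=\min\{K-C_1,\ C_2-K\},\qquad W=\max\{K-C_1,\ C_2-K\}.$$

**Assumption 1.** $\mathbb E[e^{\alpha\xi_t}\mid\mathcal F_{t-1}]\le e^{\alpha^2/2}$ for all real $\alpha$.

**Assumption 2.** $\|g\|_\beta\le L$.

**Assumption 3.** The function $g$ is nondecreasing in each action coordinate, and $g(z,\mathbf 0)\le0\le g(z,\mathbf 1)$ for every $z$.

The second part of Assumption 3 says that the target is attainable. A drug known to lower the outcome is handled by reversing its coordinate. We assume no lower bound on the slope, so the response may saturate.

Let $G(z,u)=g(z,u\mathbf 1)$ be the response along the diagonal. Let $F$ be $g$, $G$, or a function obtained from them by freezing coordinates. Let $P$ be its Taylor polynomial of degree $k$ at a corner of a cube of side $h$ in its domain. There is a known constant $A\ge\max\{1,L\}$ such that, on that cube,
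$$|F-P|\le Ah^\beta,\qquad\text{and if }\beta>1,\quad|\partial_lF-\partial_lP|\le Ah^{\beta-1}\ \text{ for each coordinate }l. \tag{1}$$
We choose $A$ to also bound the coefficients of $P$, both in the original coordinates and after rescaling the cube to the unit cube, and to satisfy $|F(x)-F(x')|\le A\|x-x'\|_\infty^{\min\{\beta,1\}}$. A move of sup-norm length at most
$$\kappa_\rho:=(\rho/A)^{1/\min\{\beta,1\}}$$
then changes $g$ by at most $\rho$.

**Key Challenges.** Learning $G$ to accuracy $h^\beta$ requires a polynomial on each of $h^{-(d+1)}$ cubes. Leveling only needs the cubes near the zero set of $G$, and one might expect $h^{-d}$ of them to suffice. This is correct for $\beta\le1$. For $\beta>1$, the correct dose can cross many cubes while the context stays in one cell. We must bound how often this happens and find the relevant cubes without learning the others. Finding them calls for large jumps in the dose, which the safety constraint initially forbids.

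## 3 LETIV Algorithm

In each round, LETIV walks from the seed to a safe interval on the diagonal that contains the target. The walk is simulated with local estimates. If it reaches an action that cannot yet be estimated, the learner plays that action and the round ends. Otherwise a weighted vote selects a dose in the interval.

Let $\rho_j=2^{-j}L$ and $\rho_*=T^{-\beta/(2\beta+d+m)}$. Let $J$ be the least $j\ge0$ with $\rho_j\le\max\{\Delta/4,\rho_*\}$.

> **Algorithm 1: round $t$ of LETIV**
>
> 1. Set $a\leftarrow s_t$. For $j=0,\dots,J$, set $a\leftarrow\mathrm{Titrate}(a,\rho_j)$.
> 2. If $\Delta<4\rho_*$, play $a$ and end the round. Otherwise let $\rho=\rho_J$ and $\kappa=\kappa_\rho$.
> 3. While the coordinates of $a$ are not all equal, replace each $a_i$ by $\max\{a_i-\kappa,\ \min_l a_l\}$ and then set $a\leftarrow\mathrm{Titrate}(a,\rho)$.
> 4. Now $a=u\mathbf 1$. Set $u^-=u^+=u$.
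>    - While $u^+<1$ and $\mathrm{Probe}(u^+\mathbf 1,\rho)<\rho$, set $u^+\leftarrow\min\{1,u^++\kappa\}$.
>    - While $u^->0$ and $\mathrm{Probe}(u^-\mathbf 1,\rho)>-\rho$, set $u^-\leftarrow\max\{0,u^--\kappa\}$.
> 5. Choose $u_t\in[u^-,u^+]$ by the vote below and play $u_t\mathbf 1$.

**Safety Mechanism.** Probe either returns an estimate or requests a sample, as in "knows what it knows" learning (Li et al., 2008) and its use in bandits (Abernethy et al., 2013). Let $p$ be the number of monomials of degree at most $k$ in $d+m$ variables, and set
$$b=\sqrt{p\log(1+T)+2\log\tfrac{2T}{\delta}}+pA+1,\qquad n_\rho=\frac{8pb^2\log(1+T)}{\rho^2},\qquad N_\rho=\big\lceil(A\sqrt{n_\rho})^{1/\beta}\big\rceil .$$
For each scale $\rho$, partition $[0,1]^{d+m}$ into cubes of side $1/N_\rho$. For $x$ in a cube $B$, let $\phi(x)$ list the $p$ monomials in the rescaled coordinates of $B$, divided by $\sqrt p$. Thus $\|\phi(x)\|_2\le1$.

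Each pair $(\rho,B)$ keeps $V=I+\sum_s\phi_s\phi_s^\top$ and $\hat\theta=V^{-1}\sum_s\phi_sy_s$. Here $\phi_s=\phi(z_s,a_s)$, and the sums run over the earlier rounds *charged* to that pair.

- **Probe$(a,\rho)$.** Let $B$ be the cube containing $x=(z_t,a)$. If $b\|\phi(x)\|_{V^{-1}}\le\rho/2$, return $\phi(x)^\top\hat\theta$. Otherwise play $a$, charge the round to $(\rho,B)$, and end the round.
- **Titrate$(a,\rho)$.** Compute $\hat g=\mathrm{Probe}(a,\rho)$. If $|\hat g|\le2\rho$, return $a$. Otherwise move to $a-\kappa_\rho\operatorname{sign}(\hat g)\mathbf 1$, clipped coordinatewise to $[0,1]$, and repeat. If the number of moves exceeds $\lceil1/\kappa_\rho\rceil$, abort the round and play $s_t$.

**Acquisition Strategy.** The voters predict only the sign of $G$. Let $\mathcal P$ be the set of polynomials in $(z,u)$ of degree at most $k$ with coefficients in $T^{-1}\mathbb Z\cap[-A,A]$. Then $\log|\mathcal P|\le C\log T$.

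For a resolution $N$, partition the context space into $N^d$ cells $Q$ of side $1/N$, and $[0,1]$ into consecutive intervals $I_1,\dots,I_N$ of length $1/N$. An *array* assigns some $P_{Q,i}\in\mathcal P$ to each pair $(Q,i)$. It defines the rule
$$\sigma(z,u)=\operatorname{sign}P_{Q,i}(z,u)\qquad(z\in Q,\ u\in I_i).$$
The array is *$\varepsilon$-accurate* if $\sigma=\operatorname{sign}G$ wherever $|G|>\varepsilon$. A *block* is a maximal run of consecutive $i$ on which $P_{Q,i}$ stays the same, for a fixed $Q$.

An *expert* $\nu$ consists of a resolution $N\in[T]$, a rate $\eta_\nu\in\{i/(2LT):i\in[T]\}$, and an array with rule $\sigma_\nu$. Under the prior $\pi$, the resolution and the rate are independent and uniform. Then, independently for each $Q$, the polynomial $P_{Q,1}$ is uniform on $\mathcal P$. Each later one repeats its predecessor with probability $1-1/N$ and is otherwise redrawn uniformly. An array with $n$ blocks has $n\ge N^d$, and $(1-1/N)^{N-1}\ge1/e$. Hence its expert satisfies
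$$\log\frac1{\pi(\nu)}\le2\log T+n\log(eN|\mathcal P|)\le Cn\log T. \tag{2}$$

The weights start at $w_1=\pi$. In step 5, define the vote
$$v_t(u)=\sum_\nu w_t(\nu)\,\eta_\nu\,\sigma_\nu(z_t,u).$$
The dose $u_t$ and the scores $q_t(\nu)\in[-1,1]$ are given by the first applicable case.

- If $v_t(u^-)\ge0$, take $u_t=u^-$ and $q_t(\nu)=\sigma_\nu(z_t,u^-)$.
- If $v_t(u^+)\le0$, take $u_t=u^+$ and $q_t(\nu)=\sigma_\nu(z_t,u^+)$.
- Otherwise, bisect to find $u'<u''$ in $[u^-,u^+]$ with $u''-u'\le\kappa_{1/T}$ and $v_t(u')<0\le v_t(u'')$. Choose $\alpha\in[0,1]$ with $\alpha v_t(u')+(1-\alpha)v_t(u'')=0$. Take $u_t=u'$ and $q_t(\nu)=\alpha\sigma_\nu(z_t,u')+(1-\alpha)\sigma_\nu(z_t,u'')$.

After observing the outcome, update
$$w_{t+1}(\nu)=w_t(\nu)\exp\big(\eta_\nu q_t(\nu)y_t-\Lambda\eta_\nu^2\big),\qquad\Lambda=L^2+\tfrac12 .$$
Rounds that end before step 5 leave the weights unchanged.

The vote combines known ideas. Playing where a weighted vote balances comes from probabilistic bisection (Horstein, 1963; Liu et al., 2021) and defensive forecasting (Vovk et al., 2005). The mixture over rates follows Koolen and van Erven (2015). The prior is the switching prior of Herbster and Warmuth (1998), run along the dose axis.

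For fixed $N$ and $\eta$, the weights factor over context cells, and within a cell they form a Markov chain on $\mathcal P$. The forward–backward recursion therefore computes $v_t$. For fixed $\beta,d,m$, the whole algorithm uses a number of arithmetic operations polynomial in $T$.

## 4 Regret Analyses

### 4.1 Main Event and Main Results

Let $E$ be the event that, in every round $t$, every value returned by $\mathrm{Probe}(a,\rho)$ is within $\rho$ of $g(z_t,a)$. Negative powers of $\Delta$ are read as $+\infty$ when $\Delta=0$.

**Theorem 1.** *Under Assumptions 1–3, for any $\delta\in(0,1)$, with probability at least $1-\delta$ every action of LETIV is safe and*
$$R_T\le\tilde O\Big(\min\Big\{WT,\ \ r_T(d+m),\ \ r_T(D_*)+\Delta^{-\frac{\beta+d+m}{\beta}}\Big\}\Big).$$

**Theorem 2.** *Fix $C_1\le K\le C_2$. Suppose that, on every instance satisfying Assumptions 1–3, an algorithm plays only safe actions with probability at least $3/4$. Then on some such instance with standard Gaussian noise,*
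$$\mathbb E R_T\ge c\,\min\Big\{WT,\ \ r_T(d+1),\ \ r_T(D_*)+\Delta^{-\frac{\beta+d+1}{\beta}}\Big\}.$$

Theorem 1 also gives a bound in expectation: take $\delta=1/(2T)$, and simply play the seeds when $WT$ is the smallest term. The two theorems thus determine the minimax regret, up to logarithmic factors, in two settings.

1. **Any number of drugs.** For fixed $C_1<K<C_2$, it is $r_T(D_*)$.
2. **One drug and any safe range.** For $m=1$, it is the expression in Theorem 2, uniformly over $C_1,C_2$ and $T$. In particular, for fixed $W>0$ and $\Delta\le T^{-\beta/(2\beta+d+1)}$, it is $r_T(d+1)$.

### 4.2 Preliminary Results

**Lemma 1.** *No pair $(\rho,B)$ is charged more than $n_\rho$ times, and $\mathbb P(E)\ge1-\delta/2$.*

The proof is in Appendix A.

**Lemma 2.** *On $E$, no round is aborted and every played action is safe. A round charged at scale $\rho$ has regret at most $6\rho$, and a round ending in step 2 has regret at most $3\rho_J$. Whenever step 5 is reached,*
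$$G(z_t,u^-)\le0\le G(z_t,u^+). \tag{3}$$

*Proof.* Titrate moves only when $|\hat g|>2\rho$. Then $g$ has the sign of $\hat g$, and $|g|>\rho$. The move changes $g$ by at most $\rho$, and by monotonicity the change is towards zero. So $g$ keeps its strict sign and $|g|$ does not increase.

All moves of one call therefore have the same direction. After $\lceil1/\kappa_\rho\rceil$ moves we would be at $\mathbf 0$ with $g>0$, or at $\mathbf 1$ with $g<0$. Both contradict Assumption 3, so no call aborts. A returned action has $|g|\le3\rho$.

In step 1, every visited value of $g$ lies between $g(z_t,s_t)$ and $0$, so it is safe. At scale $\rho_j$ it satisfies $|g|\le3\rho_{j-1}=6\rho_j$ if $j\ge1$, and $|g|\le L=\rho_0$ if $j=0$.

Steps 3–5 run only if $4\rho\le\Delta$. Each replacement in step 3 starts from $|g|\le3\rho$ and has length at most $\kappa$. Hence all actions visited in that step satisfy $|g|\le4\rho$ and are safe. The replacement reduces $\max_i a_i-\min_i a_i$ by $\kappa$, or to zero. Titrate never increases this spread, so the loop ends.

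In step 4, $u^+$ moves only from a point with $G<2\rho$. Monotonicity then keeps $|G(z_t,u^+)|\le3\rho$. The loop stops when $u^+=1$ or the estimate is at least $\rho$, and in both cases $G(z_t,u^+)\ge0$. The argument for $u^-$ is symmetric. This proves (3) and shows that $|G|\le3\rho$ on all of $[u^-,u^+]$. ∎

Let $\mathcal T$ be the set of rounds that reach step 5.

**Lemma 3.** *Fix an $\varepsilon$-accurate expert $\nu$ with rate $\eta$. On $E$, apart from an event of probability at most $\delta/2$,*
$$\sum_{t\in\mathcal T}|G(z_t,u_t)|\le2\varepsilon T+2+\frac1\eta\log\frac4{\delta\pi(\nu)}+\Lambda\eta T+\sqrt{2T\log\frac4\delta}.$$

*Proof.* Write $G_t=G(z_t,u_t)$. Stop all sums and weights just before the first round of $\mathcal T$ in which (3) fails. Whether (3) fails in round $t$ is $\mathcal F_{t-1}$-measurable, and on $E$ it never fails.

For any expert $\nu'$, put $x=\eta_{\nu'}q_t(\nu')G_t$, so that $|x|\le\eta_{\nu'}L\le1/2$. By Assumption 1,
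$$\mathbb E\big[\exp\big(\eta_{\nu'}q_t(\nu')y_t-\Lambda\eta_{\nu'}^2\big)\,\big|\,\mathcal F_{t-1}\big]\le e^{x-x^2}\le1+x.$$
The total weight therefore grows in conditional expectation by at most
$$G_t\sum_{\nu'}w_t(\nu')\,\eta_{\nu'}\,q_t(\nu').$$
This is nonpositive in the first two cases of the vote, by (3), and zero in the third. So the total weight is a nonnegative supermartingale starting at $1$. With probability at least $1-\delta/4$ its final value is at most $4/\delta$. Keeping only the term of $\nu$ gives
$$\sum_{t\in\mathcal T}q_t(\nu)y_t\le\frac1\eta\log\frac4{\delta\pi(\nu)}+\Lambda\eta T.$$
The scores are predictable and bounded by $1$. Hence $-\sum_{t\in\mathcal T}q_t(\nu)\xi_t\le\sqrt{2T\log(4/\delta)}$ with probability at least $1-\delta/4$. Adding the two inequalities bounds $\sum_{t\in\mathcal T}q_t(\nu)G_t$.

If $|G_t|>\varepsilon+1/T$, then at every point used to define the score, $G$ has the sign of $G_t$ and exceeds $\varepsilon$ in absolute value. In that case $q_t(\nu)=\operatorname{sign}G_t$. In all cases, therefore, $|G_t|\le q_t(\nu)G_t+2(\varepsilon+1/T)$. Summing over $\mathcal T$ proves the lemma. ∎

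The next lemma is the source of the exponent $D_*$. Its proof is in Appendix B.

**Lemma 4.** *For every $N\ge1$ there is a $C(N^{-\beta}+1/T)$-accurate array of resolution $N$ with at most $CN^{D_*}$ blocks.*

### 4.3 Bounding the Regret

We work on $E$. Lemma 2 gives safety, and hence $R_T\le WT$. We split the regret into the charged rounds (Term 1) and the remaining rounds (Term 2).

**Bounding Term 1.** At scale $\rho$ there are $N_\rho^{d+m}=\tilde O(\rho^{-(d+m)/\beta})$ cubes. By Lemmas 1 and 2, Term 1 is at most
$$\sum_{j=0}^J6\rho_j\,n_{\rho_j}N_{\rho_j}^{d+m}=\tilde O\Big(\rho_J^{-\frac{\beta+d+m}\beta}\Big)=\tilde O\Big(1+\min\Big\{\Delta^{-\frac{\beta+d+m}\beta},\ r_T(d+m)\Big\}\Big).$$
The last step uses that either $\rho_J=L$ or $\rho_J>\frac12\max\{\Delta/4,\rho_*\}$.

**Bounding Term 2.** First suppose that $\Delta<4\rho_*$. Term 2 is then at most $3\rho_*T=3r_T(d+m)$. In this case $r_T(d+m)\le C\Delta^{-(\beta+d+m)/\beta}$, so Theorem 1 follows.

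Now suppose that $\Delta\ge4\rho_*$. Take $N=\lceil T^{1/(2\beta+D_*)}\rceil\le T$, the array from Lemma 4, and $\eta=\lceil TN^{-\beta}\rceil/(2LT)$, which is of order $N^{-\beta}$. By (2) and Lemma 3, Term 2 is at most
$$C\Big(TN^{-\beta}+N^{\beta+D_*}\log\tfrac T\delta+\sqrt{T\log\tfrac4\delta}\Big)\le C\,r_T(D_*)\log\tfrac T\delta .$$
Since $r_T(D_*)\le r_T(d+m)$, this gives the claimed bound. The failure probabilities in Lemmas 1 and 3 add up to $\delta$, which proves Theorem 1. ∎

**Remark (unknown smoothness).** The best $N$ and $\eta$ are chosen only in the analysis. One can run the safety mechanism and the bisection with a lower bound $\beta_0$ on the smoothness, and allow degrees up to $\bar k$ in $\mathcal P$, enlarging the constants accordingly. For fixed $\Delta>0$, Term 1 remains polylogarithmic. A single algorithm then attains the minimax exponent for every $\beta\in[\beta_0,\bar k+1]$. Such adaptation is impossible in reward maximization (Locatelli and Carpentier, 2018).

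## 5 Lower Bounds

Replacing $g(z,a)$ by $-g(z,\mathbf 1-a)$ if necessary, we may assume that the safe range is $-W\le g\le\Delta$. We may also assume that $W>0$. All instances below depend on the action only through its first coordinate, which we call $u$.

Let $\chi$ be a smooth function with values in $[0,1]$ that is supported in $\{\|x\|_\infty<1/2\}$ and equals $1$ on $\{\|x\|_\infty\le1/4\}$. Its dimension will be clear from its argument. For a context cell $Q$ with side $h$ and center $z_Q$, put $\chi_Q(z)=\chi((z-z_Q)/h)$.

We use a standard scaling fact. If $F$ has bounded derivatives up to order $k+1$, then $\|h^\beta F(\cdot/h)\|_\beta$ is bounded uniformly over $h\in(0,1]$.

### 5.1 The Fractional Dimension Is Necessary

**Proposition 1.** *For every algorithm, safe or not, some instance with independent uniform contexts has $\mathbb ER_T\ge c\min\{WT,\ r_T(D_*)\}$.*

*Proof.* Let $N$ be a multiple of $8$ and $h=1/N$. We construct $n\ge cN^{D_*}$ functions $\chi_1,\dots,\chi_n$ with values in $[0,1]$ and disjoint supports, and instances
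$$g_\omega=g_0+\varepsilon\sum_{i=1}^n\omega_i\chi_i,\qquad\omega\in\{-1,1\}^n,$$
where $\varepsilon$ is a small constant times $h^\beta$. They will satisfy Assumptions 2 and 3, together with two further properties.

- **(a)** There is a seed, depending only on $z$, at which $-2\varepsilon\le g_\omega\le0$ for all $\omega$.
- **(b)** There are disjoint context sets $Z_1,\dots,Z_n$, each of volume at least $c/n$, such that $|g_\omega(z,u)|+|g_{\omega^{(i)}}(z,u)|\ge2\varepsilon$ for all $z\in Z_i$ and all $u$. Here $\omega^{(i)}$ is $\omega$ with its $i$-th sign flipped.

*Construction for $\beta\le1$.* Take $g_0=\varepsilon(2u-1)$ and the $N^d$ functions $\chi_Q(z)$. The seed is $u=0$, and the sets $Z_i$ are the central cubes of side $h/2$ of the cells. The required properties are immediate.

*Construction for $\beta>1$.* Let $\lambda=h^{1-1/\beta}$ and
$$\psi(z)=\tfrac12+\tfrac14\sin(z_1/\lambda),\qquad g_0(z,u)=c_0h^{\beta-1}\big(u-\psi(z)\big).$$
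Since $h^{\beta-1}=\lambda^\beta$, scaling gives $\|g_0\|_\beta\le Cc_0$. We place the bumps along the graph of $\psi$. Consider all contexts $\bar z$ whose coordinates $2,\dots,d$ are midpoints of grid intervals of length $h$, and whose first coordinate is
$$\bar z_1=\lambda(2\pi j+8lh)$$
for integers $j\ge0$ and $0\le l<N/8$ with $\lambda(2\pi j+1)\le1$. Their number $n$ is of order $N^d/\lambda=N^{D_*}$.

On each branch $z_1/\lambda\in[2\pi j,2\pi j+1]$ we have $\partial_1\psi\ge1/(8\lambda)$. So different values of $l$ on one branch give heights $\psi(\bar z)$ at least $h$ apart. Different branches are at least $\lambda\ge h$ apart in $z_1$. The points $x_i=(\bar z,\psi(\bar z))$ are therefore $h$-separated in sup-norm, and the functions $\chi_i(x)=\chi((x-x_i)/h)$ have disjoint supports.

Set $\varepsilon=c_1c_0h^\beta$, where $c_1\le1/16$ and $c_1\|\partial_u\chi\|_\infty\le1$. Then $g_\omega$ is nondecreasing in $u$. It has the required signs at $u=0$ and $u=1$ because $\psi\in[1/4,3/4]$. Assumption 2 holds for small $c_0$. The seed $u=\psi(z)-c_1h$ gives (a).

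For the center $x_i=(\bar z,\psi(\bar z))$, let $Z_i$ consist of the contexts with $0\le z_1-\bar z_1\le\lambda h/4$ whose other coordinates are within $h/4$ of those of $\bar z$. These sets lie in $[0,1]^d$, are disjoint, and have volume $\frac{\lambda h}4(h/2)^{d-1}\ge c/n$. On $Z_i$ we have $|\psi(z)-\psi(\bar z)|\le h/16$.

Let $z\in Z_i$. If $|u-\psi(z)|\le h/8$, then $\chi_i(z,u)=1$, so $g_\omega$ and $g_{\omega^{(i)}}$ differ by $2\varepsilon$. Otherwise each has absolute value at least $c_0h^\beta/8-\varepsilon\ge\varepsilon$. This proves (b).

*Testing argument.* We apply Assouad's method (see Tsybakov, 2009). Choose $N$ of order $\max\{W^{-1/\beta},T^{1/(2\beta+D_*)}\}$, large enough that $2\varepsilon\le W$ and $T\varepsilon^2\le n/4$. By (a), the seeds are safe and reveal nothing about $\omega$.

Let $T_i$ count the plays in the support of $\chi_i$. The laws of the transcript under $\omega$ and $\omega^{(i)}$ have Kullback–Leibler divergence at most $2\varepsilon^2\mathbb E_\omega T_i$. By Pinsker's inequality, their total variation distance $\mathrm{TV}_{\omega,i}$ is at most $\varepsilon\sqrt{\mathbb E_\omega T_i}$. Since $\sum_iT_i\le T$, the average of $\mathrm{TV}_{\omega,i}$ over $i$ is at most $1/2$.

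Each context is independent of the past. By (b), the expected regrets incurred on $Z_i$ under $\omega$ and $\omega^{(i)}$ add up to at least
$$2\varepsilon T\operatorname{vol}(Z_i)\,(1-\mathrm{TV}_{\omega,i}).$$
Summing over $i$ and averaging over $\omega$ gives expected regret at least $c\varepsilon T\ge c\min\{WT,r_T(D_*)\}$. ∎

### 5.2 The Price of Safety

The next construction hides a sharp rise in the response at an unknown dose. A safe learner must test a constant fraction of the dose levels before passing them.

**Proposition 2.** *There is a constant $\bar\varepsilon\in(0,1]$ with the following property. If $\varepsilon>0$ and $\Delta\le\varepsilon\le\min\{W,\bar\varepsilon\}$, then every algorithm as in Theorem 2 has, on some instance,*
$$\mathbb ER_T\ge c\min\big\{\varepsilon T,\ \varepsilon^{-(\beta+d+1)/\beta}\big\}.$$

*Proof.* Let $S$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a small constant $c_2\le 1$, put $\bar\varepsilon=c_22^{-\beta}$. Let $N$ be the largest even integer with $\varepsilon\le c_2N^{-\beta}$, and let $h=1/N$. For each cell $Q$ and each $i\in[N/2]$, define
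$$g_0=-\varepsilon+\varepsilon S(2u-1),\qquad g_{Q,i}=g_0+3\varepsilon\,\chi_Q(z)\,S(u/h-i+1).$$
All these functions satisfy Assumptions 2 and 3, and the seed $u=0$ is safe for each of them.

The contexts cycle through the centers $z_Q$. Put $n_0=\lceil1/(36\varepsilon^2)\rceil$ and consider only the first $T'=\min\{T,\ n_0N^{d+1}/2\}$ rounds. The center $z_Q$ appears in $T_Q\le n_0N/2$ of them.

Call $\{z_Q\}\times((i-1)h,ih)$ the *window* $(Q,i)$. Let $U_{Q,i}$ be the event that the learner plays some $u\ge ih$ at $z_Q$ after fewer than $n_0$ plays in this window. Under $g_{Q,i}$ such a play has $g\ge2\varepsilon>\Delta$ and is unsafe. So $U_{Q,i}$ has probability at most $1/4$ under $g_{Q,i}$.

Stop the transcript at the first play of $u\ge ih$ at $z_Q$, at the $n_0$-th play in the window, or at round $T'$, whichever comes first, and omit the last outcome. The stopped transcript determines $U_{Q,i}$. At most $n_0-1$ of its outcomes have different means under $g_0$ and $g_{Q,i}$, and those means differ by at most $3\varepsilon$. The divergence between the two laws is thus at most $9\varepsilon^2(n_0-1)/2\le1/8$. Pinsker's inequality gives $\mathbb P_0(U_{Q,i})\le1/2$.

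Let $X_Q$ count the rounds with context $z_Q$ and $u\le1/2$. We claim that
$$X_Q\ge\frac{2T_Q}N\sum_{i=1}^{N/2}\mathbb I\{U_{Q,i}\text{ fails}\}.$$
This is clear if $X_Q=T_Q$. Otherwise the learner plays above every window of $Q$ at some point. Each failed event then accounts for at least $n_0\ge2T_Q/N$ plays in its own window, and the windows are disjoint. This proves the claim, so $\mathbb E_0X_Q\ge T_Q/2$.

Under $g_0$, each round counted by $X_Q$ has regret $\varepsilon$. Hence $\mathbb E_0R_T\ge\varepsilon T'/2$. The result follows from $N\ge c\varepsilon^{-1/\beta}$. ∎

*Proof of Theorem 2.* If $\Delta>\bar\varepsilon$, the term $\Delta^{-(\beta+d+1)/\beta}$ is bounded by a constant, and Proposition 1 suffices. Otherwise apply Proposition 2 with
$$\varepsilon=\max\big\{\Delta,\ \bar\varepsilon\min\{W,\ T^{-\beta/(2\beta+d+1)}\}\big\}.$$
It gives the lower bound $c\min\{WT,\ r_T(d+1),\ \Delta^{-(\beta+d+1)/\beta}\}$. Take the larger of this bound and that of Proposition 1, and use $\min\{x,y+y'\}\le\min\{x,y\}+\min\{x,y'\}$ for nonnegative numbers. ∎

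## 6 Concluding Remarks

For smooth monotone responses, safe leveling has effective dimension $d+\max\{0,1-1/\beta\}$, however many drugs are combined. When the target lies strictly inside a fixed safe range, safety adds only a polylogarithmic term to the regret of LETIV. With one drug, placing the target on a threshold raises the effective dimension to $d+1$.

Our bounds differ by logarithmic factors, and for $m\ge2$ they do not match as $\Delta\to0$. The running time is a polynomial of high degree, so a practical implementation of the vote would need further work. Non-monotone responses and vector-valued outcomes remain open.

## Appendix A. Proof of Lemma 1

We use two results of Abbasi-Yadkori et al. (2011, Lemma 11 and Theorem 1). Let $\phi_s\in\mathbb R^p$ be $\mathcal F_{s-1}$-measurable with $\|\phi_s\|_2\le1$, and let $V_t=I+\sum_{s<t}\phi_s\phi_s^\top$. First,
$$\sum_{s\le T}\|\phi_s\|_{V_s^{-1}}^2\le2p\log(1+T). \tag{4}$$
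Second, under Assumption 1, with probability at least $1-\delta'$, for all $t\le T$,
$$\Big\|\sum_{s<t}\phi_s\xi_s\Big\|_{V_t^{-1}}^2\le p\log(1+T)+2\log(1/\delta'). \tag{5}$$

Each round charged to $(\rho,B)$ contributes more than $\rho^2/(4b^2)$ to the sum (4) for that pair. So the pair is charged at most $n_\rho$ times.

At most $T$ pairs are ever charged. Number them in order of their first charge. For each $i\in[T]$, consider the sequence that equals the feature vector in rounds charged to the $i$-th pair and is zero in other rounds. It is predictable, so (5) applies with $\delta'=\delta/(2T)$. With probability at least $1-\delta/2$, inequality (5) then holds for all charged pairs. It holds trivially for uncharged pairs.

Fix a pair $(\rho,B)$. By (1), on $B$ we can write $g=\phi^\top\theta+\zeta$, with $\|\theta\|_2\le pA$ and
$$|\zeta|\le AN_\rho^{-\beta}\le n_\rho^{-1/2}\le\rho/2 .$$
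The estimation error is
$$\hat\theta-\theta=V^{-1}\Big(\sum_s\phi_s\xi_s+\sum_s\phi_s\zeta_s-\theta\Big).$$
Since $V\succeq\sum_s\phi_s\phi_s^\top$ and there are at most $n_\rho$ terms, $\|\sum_s\phi_s\zeta_s\|_{V^{-1}}^2\le\sum_s\zeta_s^2\le1$. Together with (5), this gives $\|\hat\theta-\theta\|_V\le b$. A returned estimate therefore has error at most $b\|\phi(x)\|_{V^{-1}}+\rho/2\le\rho$. ∎

## Appendix B. Proof of Lemma 4

Let $h=1/N$ and $\varepsilon=Ah^\beta$. In this appendix cells and intervals are closed. The proof balances two counts. Where $G$ varies little across a context cell, monotonicity limits the number of polynomials needed. Where it varies a lot, smoothness limits the number of cells in which it can vanish.

**Lemma 5.** *There is $\gamma>0$, depending only on $d$ and $k$, with the following property. Suppose that $F$ is within $\zeta$ of a polynomial of degree at most $k$ on a cube $Q\subset\mathbb R^d$, and that $\sup_Q|F|\ge H\ge6\zeta$. Then $|F|\ge H/4$ on at least a fraction $\gamma$ of $Q$.*

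*Proof.* Rescale $Q$ to the unit cube and call the polynomial $P$. By equivalence of norms in finite dimension, the Lipschitz constant of $P$ is at most a constant times $\sup|P|$. So $|P|\ge\frac12\sup|P|$ on a subcube of fixed volume $\gamma$ containing a maximizer. On that subcube, $|F|\ge(H-\zeta)/2-\zeta\ge H/4$. ∎

**Lemma 6.** *Let $\beta>1$ and $M\ge6d\varepsilon$. Fix $u$ and let $F=G(\cdot,u)$. The number of cells $Q$ in which $F$ has a zero and $\sup_Q|F|>M$ is at most $CN^d(\varepsilon/M)^{1/(\beta-1)}$.*

*Proof.* The first step uses local polynomial approximation in the manner of Yomdin's (1983) quantitative Sard theorem. Let $\varphi$ be the restriction of $F$ to an axis-parallel line. We claim that for all $H,\tau>0$,
$$\operatorname{Leb}\{|\varphi|\le2H,\ |\varphi'|\ge\tau\}\le CH\tau^{-\beta/(\beta-1)}. \tag{6}$$
We may assume that $\tau\le A$, since otherwise the set is empty. Divide $[0,1]$ into $\lceil(4A/\tau)^{1/(\beta-1)}\rceil\le C\tau^{-1/(\beta-1)}$ equal pieces. By (1), on each piece $\varphi'$ is within $\tau/4$ of a polynomial $P$ of degree at most $k-1$.

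Within a piece, $\{|\varphi'|\ge\tau\}$ is contained in $\{|P|\ge3\tau/4\}$, which is a union of at most $2k$ intervals. On each of these intervals, $\varphi'$ has constant sign and $|\varphi'|\ge\tau/2$. So the part where $|\varphi|\le2H$ has length at most $8H/\tau$. Summing over intervals and pieces gives (6).

Now let $H\ge M$, and let $n_H$ count the cells in which $F$ has a zero and $H<\sup_Q|F|\le2H$. In such a cell, the mean value theorem gives a coordinate $l$ with
$$\sup_Q|\partial_lF|\ge\frac H{dh}\ge\frac{6\varepsilon}h .$$
By (1), $\partial_lF$ is within $\varepsilon/h$ of a polynomial on $Q$. By Lemma 5, at least a fraction $\gamma$ of $Q$ lies in the set
$$\{|F|\le2H,\ |\partial_lF|\ge H/(4dh)\}.$$
Apply (6) along each of the $d$ directions and use Fubini's theorem. This gives
$$n_H\,\gamma h^d\le CH(H/h)^{-\beta/(\beta-1)}\le C(\varepsilon/H)^{1/(\beta-1)}.$$
Summing over $H=M,2M,4M,\dots$ proves the lemma. ∎

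*Proof of Lemma 4.* Let $M=2\varepsilon$ if $\beta\le1$, and $M=6d\varepsilon N^{1-1/\beta}$ if $\beta>1$. In both cases
$$N^dM/\varepsilon\le CN^{D_*}. \tag{7}$$

*Labels.* Fix a cell $Q$, and let $\bar G(u)$ be the average of $G(\cdot,u)$ over $Q$. Classify each grid dose $u\in\{0,h,\dots,1\}$ as follows.

- If $G(\cdot,u)<0$ on $Q$, give $u$ the label $-\infty$.
- If $G(\cdot,u)>0$ on $Q$, give it the label $+\infty$.
- If $G(\cdot,u)$ has a zero in $Q$ and $\sup_Q|G(\cdot,u)|\le M$, give it the label $\lfloor\bar G(u)/\varepsilon\rfloor$.
- Otherwise call $(Q,u)$ *steep* and give it no label.

By monotonicity, the labels are nondecreasing along the labeled doses. They take at most $2M/\varepsilon+4$ values.

If $\beta\le1$, then $G(\cdot,u)$ is within $\varepsilon$ of a constant on $Q$, so no pair is steep. If $\beta>1$, apply Lemma 6 at each of the $N+1$ grid doses. The total number of steep pairs is at most
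$$C(N+1)\,N^d\,N^{-1/\beta}\le CN^{D_*}. \tag{8}$$

*Polynomials.* Call an interval $I_i$ *quiet* for $Q$ if its two endpoints are labeled and have the same label. If $I_i$ is not quiet, use the Taylor polynomial of $G$ on $Q\times I_i$, whose error is at most $\varepsilon$.

On each maximal run $[u',u'']$ of quiet intervals we use a single polynomial. If the common label is $\pm\infty$, use the constant $\pm1$. By monotonicity it has the correct sign on all of $Q\times[u',u'']$.

If the common label is an integer, use the Taylor polynomial $P(z)$ of $G(\cdot,u')$ on $Q$. To bound its error, let $F=G(\cdot,u'')-G(\cdot,u')$. On $Q$, this function is nonnegative, has average less than $\varepsilon$, and is within $2\varepsilon$ of a polynomial. If $\sup_QF\ge12\varepsilon$, Lemma 5 shows that its average is at least $\frac\gamma4\sup_QF$. Hence
$$\sup_QF\le\max\{12,\,4/\gamma\}\,\varepsilon .$$
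For $u\in[u',u'']$, monotonicity places $G(z,u)$ between $G(z,u')$ and $G(z,u'')$. So $|G-P|\le C\varepsilon$ on $Q\times[u',u'']$.

Finally, round all coefficients towards zero to multiples of $1/T$. This puts the polynomials in $\mathcal P$, leaves the constants $\pm1$ unchanged, and changes other values by at most $C/T$. The resulting array is $C(\varepsilon+1/T)$-accurate.

*Counting blocks.* An interval that is not quiet either has a steep endpoint or carries a strict increase of the label. If $Q$ has $S_Q$ steep doses, there are at most $2S_Q+2M/\varepsilon+3$ such intervals. The number of blocks for $Q$ is at most twice this number plus one. Summing over $Q$ and using (7) and (8) gives at most $CN^{D_*}$ blocks. ∎

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J. Abernethy, K. Amin, M. Draief and M. Kearns. Large-scale bandit problems and KWIK learning. *ICML*, 2013.
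- A. Akhavan, K. Lounici, M. Pontil and A. B. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.
- S. Amani, M. Alizadeh and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.
- R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 2008.
- I. Demirel, A. A. Celik and C. Tekin. ESCADA: Efficient safety and context aware dose allocation for precision medicine. *NeurIPS*, 2022.
- I. Demirel, M. U. Ozdemir and C. Tekin. Safe linear leveling bandits. arXiv:2112.06728, 2021.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 1963.
- W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
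- L. Li, M. Littman and T. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.
- A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.
- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- A. Losalka and J. Scarlett. Benefits of monotonicity in safe exploration with Gaussian processes. *UAI*, 2023.
- H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 1951.
- A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.
- Y. Sui, A. Gotovos, J. Burdick and A. Krause. Safe exploration for optimization with Gaussian processes. *ICML*, 2015.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.
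- V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
- Z. Wang, A. Wagenmaker and K. Jamieson. Best arm identification with safety constraints. *AISTATS*, 2022.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 1983.
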